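# The Matvec Cost of Local Tolerances in Matrix-Free HSS Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive methods that compress a matrix into Hierarchically Semi-Separable (HSS) form from matrix–vector products (matvecs) choose each basis from a relative tolerance. The method of Do and Chen uses Gaussian test vectors and relaxes the tolerance by a factor $\tau$ per level, with the heuristic value $\tau=\sqrt2$ on binary trees. We show that this value is a sharp threshold. We consider symmetric $N\times N$ matrices whose off-diagonal block rows have comparable norms and numerical rank $k\ge2$, measured at a tolerance smaller by a fixed factor. Each basis must meet its tolerance on the original matrix with probability $3/4$, with no more columns than the matvec budget. Fix $1\le\tau<\sqrt2$, let $\theta=2\log_2\tau$, and let the tree be deep and all tolerances small. Then order $k(N/k)^{(1-\theta)/(2-\theta)}$ Gaussian test vectors are necessary, however the samples are processed, and sufficient up to logarithmic factors. For $\tau\ge\sqrt2$, $\mathcal O(k\log^3(N/k))$ suffice. With arbitrary adaptively chosen test vectors, the cost below the threshold is $\Theta(k\log(N/k))$. If the test vectors do not depend on the matrix, both lower bounds hold even when nested rank-$k$ bases are known to exist.

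## 1 Introduction

Discretized integral operators and elliptic Schur complements are dense, yet their off-diagonal blocks have low numerical rank. The HSS format exploits this by attaching to each node $i$ of a tree a small basis $U_i$ for the off-diagonal block row $A_i$. When $A$ is available only through matvecs and has exact HSS rank $k$, block nullification [2] constructs these bases from $\mathcal O(k)$ Gaussian test vectors.

A user normally knows a tolerance and not a rank. Do and Chen [1] therefore make block nullification adaptive. At a node $h$ levels above the leaves, their target has the form

$$\|(I-U_iU_i^\top)A_i\|_F\le\varepsilon\,\tau^{h}\,\|A_i\|_F. \tag{1.1}$$

They observe that errors from fine levels limit the accuracy at coarse ones, and they set $\tau=\sqrt2$ on binary trees [1, Section 4.4]. This is a large concession: with leaf size $m$, the tolerance at the top is about $\sqrt{N/m}$ times that at the leaves. Above the leaves they apply the test to the already compressed matrix and claim no guarantee. One may ask whether a better algorithm could guarantee (1.1) for $A$ itself, with a smaller $\tau$ and still $\mathcal O(k)$ matvecs.

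We show that none can when $k$ is the numerical rank of the block rows, and we determine what a smaller $\tau$ costs. The threshold has a simple origin. If the block rows have comparable norms, the squared error that (1.1) allows *per row* is proportional to $(\tau^2/2)^h$. For $\tau<\sqrt2$, a component that must be resolved at a coarse node can be fainter, row by row, than one that may be ignored at a fine node.

### 1.1 Existing Work

**Bottom-up approaches.** Levitt and Martinsson [2] introduce block nullification for a prescribed rank. Gorman et al. [5] select ranks from a tolerance but also read matrix entries. Amsel et al. [3] draw a fresh sketch at each level and prove quasi-optimality in the global Frobenius norm with $\mathcal O(k\log(N/k))$ matvecs. Yesypenko [9] treats $\mathcal H^2$ matrices. A global error bound does not imply (1.1), because the many fine nodes can dominate it.

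**Top-down approaches.** Peeling methods [6, 7] use $\mathcal O(k\log N)$ test vectors with structured zeros. For Hierarchically Off-Diagonal Low-Rank (HODLR) matrices, Chen et al. [4] prove near-optimal error bounds, and Bhatt et al. [8] give an adaptive method with global error control.

**Lower bounds.** Parameter counts give only $\Omega(k)$ matvecs for HSS matrices [10], and $\Omega(k\log(N/k))$ for the larger HODLR class [4]. Without access to the transpose, even rank-one matrices need $N$ matvecs [11]. We know of no earlier lower bound for HSS compression that grows with $N$ when the transpose is available.

### 1.2 Contributions

All results concern symmetric matrices on a binary tree of depth $L\approx\log_2(N/k)$, with block rows of comparable norm. Section 2.2 gives the precise model. The lower bounds assume that $k\ge2$, that $L$ is large, and that $\varepsilon\tau^L$ is small. Put

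$$\theta=\min\{1,\,2\log_2\tau\},\qquad \beta=\frac{1-\theta}{2-\theta}.$$

| Test vectors | Relaxation | Lower bound | Upper bound |
|---|---|---|---|
| Gaussian | $\tau\ge\sqrt2$ | | $kL^3$ |
| Gaussian | $\tau<\sqrt2$ | $k(N/k)^\beta$ (\*) | $k(N/k)^\beta L^3$ |
| Independent of $A$ | $\tau<\sqrt2$ | $kL$ (\*) | $kL$ |
| Arbitrary | $\tau<\sqrt2$ | $kL$ | $kL$ |

*Table 1. Cost, up to constants, of meeting (1.1) at each node with probability $3/4$. Bounds marked (\*) hold even if nested rank-$k$ bases exist.*

**A sharp threshold for Gaussian sampling.** We determine the exponent of the Gaussian sample count for every $\tau$ (Theorems 4.1 and 4.3). A uniform tolerance costs $\sqrt{Nk}$ up to logarithmic factors. The value $\sqrt2$ chosen in [1] is the least one for which the cost is not a power of $N$.

**Tight bounds for other test vectors.** Below the threshold, the optimal cost over all algorithms is $\Theta(kL)$ (Theorems 5.1 and 5.2). For bounded $k$, structured test vectors are thus exponentially cheaper than Gaussian ones, but the logarithm familiar from peeling cannot be removed.

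**A bound above the threshold.** For $\tau\ge\sqrt2$, compressing all leaves eightfold and meeting (1.1) at all of them simultaneously takes $\Omega(L/\log L)$ matvecs, even for $k=2$ (Theorem 5.3).

These results do not contradict [1], where $k$ is the rank that the algorithm finds. They limit the guarantees that any refinement of that method can offer.

### 1.3 Organization and Notation

Section 2 defines the model. Section 3 reduces the lower bounds to estimates of leverage scores. Section 4 treats Gaussian test vectors, Section 5 treats general ones, and Section 6 concludes.

**Notation.** Matrices are real, projectors are orthogonal, and $M^+$ is the pseudoinverse. We fix $\tau\ge1$ and a slack factor $\gamma>1$. The letters $c$ and $C$ denote positive constants that depend only on $\tau$ and $\gamma$ and may change from line to line.

## 2 Background

### 2.1 HSS Tree and Matrix Structure

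The tree is a perfect binary tree of depth $L$ with leaf size $m$, so $N=2^Lm$. As in [1], we take $m=2k$, except in Theorem 5.3. By a *node* we mean a node other than the root. Node $i$ has height $h(i)\in\{0,\dots,L-1\}$, index set $\mathcal I_i$ of size $2^{h(i)}m$, sibling $i'$, and children $i_1,i_2$ unless it is a leaf. We write $i\preceq j$ if $\mathcal I_i\subseteq\mathcal I_j$.

Let $J_i$ be the coordinate projector onto $\mathcal I_i$, and put

$$A_i=J_iA(I-J_i),\qquad \varepsilon_i=\varepsilon\tau^{h(i)}.$$

We identify a basis at $i$ with its projector $P_i$, whose range lies in that of $J_i$. Its error is $e_i=\|(I-P_i)A_i\|_F$, so (1.1) reads $e_i\le\varepsilon_i\|A_i\|_F$. The bases are *nested* if the range of $P_i$ always lies in that of $P_{i_1}+P_{i_2}$.

Let $W_i$ hold $k$ leading right singular vectors of $A_i$, chosen to vanish on $\mathcal I_i$. The best rank-$k$ error is $t_i=\|A_i(I-W_iW_i^\top)\|_F$.

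**Definition 2.1.** The class $\mathcal A_k$ consists of the symmetric matrices such that, at every node,

1. $\tfrac12\le\|A_i\|_F\le2$, and
2. some basis of rank at most $k$ has error at most $(\varepsilon_i/\gamma)\|A_i\|_F$.

The subclass $\mathcal N_k$ consists of those for which these bases can be chosen nested.

### 2.2 Matrix-Free Constructions

**Definition 2.2.** A *construction of cost $p$* is a randomized algorithm that performs at most $p$ matvecs and returns a basis of rank at most $p$ at every node. It is *oblivious* if its test vectors are drawn independently of $A$, and *Gaussian* if they are independent standard Gaussian vectors. It is *reliable* on a class if, for each matrix in the class and each node, (1.1) holds with probability at least $3/4$.

Arithmetic is exact and free, and all parameters, including $k$, are known to the algorithm. Stopping early is allowed, so the method of [1], run with a budget of $p$ columns, is a Gaussian construction. Some cap on the rank is needed to exclude the answer $P_i=J_i$, and ours holds for any range finder.

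### 2.3 Gaussian Estimates and Randomized Range Finding

For a standard Gaussian $a\times d$ matrix $G$ and fixed $S,T$, we have [12, Section 10 and Appendix A]

$$\mathbb E\|SGT\|_F^2=\|S\|_F^2\|T\|_F^2,\qquad \mathbb E(GG^\top)^{-1}=\frac{I}{d-a-1}\quad(d\ge a+2). \tag{2.1}$$

We also use the Chernoff bound $\mathbb P(\chi_d^2>2d)\le e^{-d/8}$.

If $\xi$ is Gaussian with any mean and its covariance has trace $s>0$, then $\mathbb E e^{-t\|\xi\|^2}\le(1+2ts)^{-1/2}$ for $t>0$. Markov's inequality with $t=50/s$ gives

$$\mathbb P(\|\xi\|^2\le s/100)\le\sqrt{e/101}<1/6. \tag{2.2}$$

The *leverage* of row $l$ of a matrix $Y$ is the $l$th diagonal entry of the projector onto its range. It equals

$$\sup_{Yz\ne0}\frac{(Yz)_l^2}{\|Yz\|^2}. \tag{2.3}$$

The leverage of a block of rows is the sum over its rows. All leverages together sum to the rank of $Y$.

The next lemma applies the usual range-finder calculation [12] to a prescribed set of directions.

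**Lemma 2.3.** Let $M$ be within Frobenius distance $t$ of a matrix of rank at most $k$, and let $W$ have $k$ orthonormal columns. Let $P$ project onto the range of $M\Psi$, where $\Psi$ is standard Gaussian with $K\ge2k+2$ columns. Then

$$\mathbb E\|(I-P)MW\|_F^2\le\rho\,t^2,\qquad \rho=\frac{k}{K-2k-1}.$$

*Proof.* Let $T$ be an orthonormal basis for the sum of the range of $W$ and the row space of the approximant. It has at most $2k$ columns, and $E=M(I-TT^\top)$ satisfies $\|E\|_F\le t$. Almost surely,

$$M\Psi\,(T^\top\Psi)^+T^\top W=MW+E\Psi\,(T^\top\Psi)^+T^\top W.$$

The left side is annihilated by $I-P$. Since $E\Psi$ and $T^\top\Psi$ are independent, (2.1) bounds the expected squared norm of the last term by $\rho t^2$. ∎

## 3 The Lower-Bound Framework

All lower bounds use one family of random matrices. They assume that

$$L\ge C\quad\text{and}\quad 0<\varepsilon\tau^L\le c \tag{3.1}$$

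for suitable constants. The second condition keeps the tolerance meaningful at the top of the tree.

### 3.1 The Hard Matrices

In each leaf, call the first $m/2$ indices *receivers* and the others *sources*. Let $r=\lfloor k/2\rfloor$. Column $l$ of $V_i\in\mathbb R^{N\times r}$ is the normalized indicator vector of the $l$th sources of the leaves under $i$. Thus $V_i=(V_{i_1}+V_{i_2})/\sqrt2$.

Let $v_i$ be the first column of $V_i$, and define $A^\circ=\sum_i v_iv_{i'}^\top$. This matrix is symmetric, and

$$A^\circ_i=v_i\sum_{j\succeq i}2^{(h(i)-h(j))/2}\,v_{j'}^\top,\qquad 1\le\|A_i^\circ\|_F<\sqrt2.$$

Fix a height, call its nodes *boxes*, and let $n$ be their size. For each box $b$, choose a deterministic matrix $H_b$ with $N$ columns that vanishes on all receiver columns. Let $Z_b$ have $N$ rows, standard Gaussian on the receivers of $b$ and zero elsewhere, independently for different boxes. Set

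$$A=A^\circ+B+B^\top,\qquad B=\sum_bZ_bH_b. \tag{3.2}$$

To prove that $A\in\mathcal A_k$, it suffices to find bases of rank at most $k$ such that, at every node,

$$\|(B+B^\top)_i\|_F\le\tfrac12\quad\text{and}\quad e_i\le\frac{\varepsilon_i}{2\gamma}. \tag{3.3}$$

If these bases are nested, then $A\in\mathcal N_k$.

### 3.2 What the Samples Leave Undetermined

Fix the internal randomness of an algorithm that makes $p$ matvecs. After each query $\omega$, we reveal $Z_bH_b\omega$ and $Z_b^\top\omega$ for every box. These vectors determine $A\omega$. We call everything revealed the *record*.

Let $\Omega$ be the final $N\times p$ test matrix, and let $R_b$ be the coordinate projector onto the receivers of $b$. Let $\Lambda_b$ and $\Pi_b$ project onto the ranges of $R_b\Omega$ and $H_b\Omega$. Both have rank at most $p$.

**Lemma 3.1.** Let $i$ be a node, and let $V$ have orthonormal columns supported on sources outside $\mathcal I_i$. Both may depend on the record. Put

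$$w_b=\|(I-\Pi_b)H_bV\|_F^2,\qquad s=\sum_bw_b\operatorname{tr}\big[(J_i-P_i)(R_b-\Lambda_b)\big].$$

For any record with $s\ge400\varepsilon_i^2$, the conditional probability that $e_i\le2\varepsilon_i$ is at most $1/6$.

*Proof.* We use the Gaussian conditioning that is standard in matvec lower bounds [13, 14]. Each revealed number is a linear functional of the Gaussian entries, and the functional is determined by the earlier part of the record. By induction on the queries, the conditional law of the entries is a fixed mean plus a standard Gaussian on the common kernel of these functionals. This kernel is given by $\Lambda_bZ_b=0$ and $Z_b\Pi_b=0$ for all $b$. Hence the $Z_b$ are conditionally distributed as

$$\bar Z_b+(R_b-\Lambda_b)Z_b'(I-\Pi_b),$$

with fixed $\bar Z_b$ and independent standard Gaussian $Z_b'$.

The record determines $P_i$, and $e_i\ge\|(J_i-P_i)AV\|_F$. Since $B^\top V=0$, the matrix $(J_i-P_i)AV$ is conditionally Gaussian, with total variance $s$ by (2.1). Now apply (2.2). ∎

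Say that a node $i$, at or above the height of the boxes, *carries a signal* if the following holds for every box $b\preceq i$. The matrix $H_b$ contains the row block $a_{h(i)}V_{i'}^\top$, where

$$a_h^2=\frac{12800\,\varepsilon^2\tau^{2h}}{r\,2^hm}, \tag{3.4}$$

and its other rows are orthogonal to $V_{i'}$. Let $\lambda_{b,i}$ be the leverage of this block in $H_b\Omega$. Let $\lambda_i$ be the average of $\lambda_{b,i}$ over the boxes $b\preceq i$.

**Lemma 3.2.** Suppose that (3.2) lies in a given class with probability at least $9/10$, and that a construction of cost $p\le n/8$ is reliable on that class. Then $\mathbb E\lambda_i\ge r/8$ at every node that carries a signal.

*Proof.* Take $V=V_{i'}$ in Lemma 3.1. Then $w_b=a_{h(i)}^2(r-\lambda_{b,i})$ for $b\preceq i$.

Suppose that $\lambda_i\le r/4$. At least half of the boxes in $i$ then have $w_b\ge a_{h(i)}^2r/2$. The sum of $R_b-\Lambda_b$ over these boxes is a projector of rank at least

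$$\frac{|\mathcal I_i|}{2n}\Big(\frac n2-p\Big)\ge\frac3{16}|\mathcal I_i|.$$

Since $\operatorname{rank}P_i\le|\mathcal I_i|/8$, we get $s\ge a_{h(i)}^2r|\mathcal I_i|/32=400\varepsilon_i^2$.

Lemma 3.1 and Markov's inequality therefore give

$$\mathbb P(e_i\le2\varepsilon_i)\le\frac16+\frac{4\,\mathbb E\lambda_i}{r}.$$

By reliability, the left side is at least $\frac34\cdot\frac9{10}>\frac23$. ∎

**Remark 3.3.** Adding a known multiple of the identity changes neither the block rows nor the information in a matvec. The hard matrices can therefore be made positive definite with condition number at most $2$. Also, Lemma 3.2 uses the rank cap only through $\operatorname{rank}P_i\le|\mathcal I_i|/8$ at the signal nodes. Much wider bases would thus not save matvecs.

## 4 Gaussian Test Vectors

### 4.1 Lower Bound

We place one signal at the top of the tree and mask it with small entries inside the boxes. The boxes are too large to be nullified.

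**Theorem 4.1.** Let $1\le\tau<\sqrt2$ and $k\ge2$, and assume (3.1). Every Gaussian construction that is reliable on $\mathcal N_k$ has cost at least $c\,k(N/k)^\beta$.

*Proof.* Here $\tau^2=2^\theta$ and $0<\beta\le1/2$. Take boxes of size $n=2^{\lceil\beta L\rceil}m$. We may assume that $p\le n/8$, since otherwise the bound holds.

Let $i$ be the left child of the root, and let $S_b$ consist of the columns of the identity at the sources of $b$. Set $H_b=0$ for boxes outside $i$. For $b\preceq i$, set

$$H_b=\begin{bmatrix}aV_{i'}^\top\\ \sigma S_b^\top\end{bmatrix},\qquad a=a_{L-1},\qquad \sigma^2=\frac{\varepsilon^2(n/m)^\theta}{4\gamma^2n^2}.$$

*Step 1: membership in $\mathcal N_k$.* We have

$$B+B^\top=a(ZV_{i'}^\top+V_{i'}Z^\top)+G.$$

Here $Z\in\mathbb R^{N\times r}$ is Gaussian on the receivers of $i$, and $G$ is block diagonal over the boxes. Each nonzero row of $G$ has $n/2$ independent entries of variance $\sigma^2$. By the Chernoff bound and a union bound, for large $L$ the following hold with probability at least $9/10$: every row of $G$ has squared norm at most $\sigma^2n$, and $\|Z\|_F^2\le r|\mathcal I_i|$.

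At a node $j$, use the span of $V_j$ and $J_jZ$. These bases are nested and have rank at most $2r\le k$. They capture the block rows of $A-G$ exactly. If $|\mathcal I_j|\ge n$, then $G_j=0$. Otherwise, since $\theta\le1$,

$$\|G_j\|_F^2\le|\mathcal I_j|\,\sigma^2n\le\frac{\varepsilon^2(|\mathcal I_j|/m)^\theta}{4\gamma^2}=\frac{\varepsilon_j^2}{4\gamma^2}.$$

Also $a\|Z\|_F\le C\varepsilon\tau^L$. Hence (3.3) holds under (3.1).

*Step 2: leverage.* The matrices $\Omega_1=V_{i'}^\top\Omega$ and $\Omega_2=S_b^\top\Omega$ are independent and standard Gaussian, of sizes $r\times p$ and $(n/2)\times p$. We have

$$\lambda_{b,i}=a^2\operatorname{tr}\big[\Omega_1(a^2\Omega_1^\top\Omega_1+\sigma^2\Omega_2^\top\Omega_2)^{-1}\Omega_1^\top\big]\le\frac{a^2}{\sigma^2}\operatorname{tr}\big[\Omega_1(\Omega_2^\top\Omega_2)^{-1}\Omega_1^\top\big].$$

Lemma 3.2 and (2.1) give

$$\frac r8\le\frac{a^2}{\sigma^2}\cdot\frac{rp}{n/2-p-1}\le\frac{4a^2rp}{\sigma^2n}.$$

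Therefore $p\ge\sigma^2n/(32a^2)\ge c\,k(N/n)^{1-\theta}$. The claim follows from $N/n\ge2^{(1-\beta)L-1}$ and $(1-\beta)(1-\theta)=\beta$. ∎

### 4.2 A Matching Construction

The exponent $\beta$ is attained by block nullification [2] with heavy oversampling and, as in [3], fresh samples at each level. The new point in the analysis is to follow the leading directions of each ancestor separately. Oversampling keeps them in the basis even where they are locally negligible.

Besides $P_i$, the algorithm stores an estimate $D_i$ of $P_iA(J_i-P_i)$. It satisfies $D_i=P_iD_i(J_i-P_i)$.

**Algorithm 4.1.** The input is a node size $K$. At nodes of size at most $K$, set $P_i=J_i$ and $D_i=0$. For each greater height in turn, draw standard Gaussian $\Omega,\Phi\in\mathbb R^{N\times(3K+1)}$ and compute $A\Omega$ and $A\Phi$. Then, at each node $i$ of that height:

1. Set $Q_i=P_{i_1}+P_{i_2}$ and $D=D_{i_1}+D_{i_2}$.
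2. Compute from $Q_i\Omega$ a matrix $T$ of $K$ orthonormal columns with $Q_i\Omega T=0$.
3. Let $P_i$ project onto the range of $(Q_iA-D)\Omega T$.
4. Set $X=(Q_iA-D)\Phi(Q_i\Phi)^+$ and $D_i=P_iD+P_iX^\top(Q_i-P_i)$.

This is a Gaussian construction of cost at most $(6K+2)L$, and its bases are nested.

**Lemma 4.2.** Let $A$ be symmetric, $K\ge2k+2$, and $\rho=k/(K-2k-1)\le1/(2L)$. Let $\Sigma_j$ be the sum of $t_i^2$ over the nodes $i\preceq j$ of size greater than $K$. Then $e_j^2\le t_j^2+\xi_j$, where $\xi_j\ge0$ and $\mathbb E\xi_j\le6\rho L\Sigma_j$.

*Proof.* Define $d_i=\|P_iA(J_i-P_i)-D_i\|_F$ and $\nu_i=e_i^2+d_i^2$. Both vanish at nodes of size at most $K$. At a larger node, condition on all finer levels, write $Q=Q_i$, and set

$$F=QA(J_i-Q)-D,\qquad M=QA_i+F.$$

Then $QA-D=QAQ+M$ and $MQ=0$.

With respect to the two children, the diagonal blocks of $F$ have norms $d_{i_1}$ and $d_{i_2}$. By symmetry, its off-diagonal blocks have norms at most $\|(J_{i_1}-P_{i_1})AJ_{i_2}\|_F$ and $\|(J_{i_2}-P_{i_2})AJ_{i_1}\|_F$. These are the parts of the children's errors in the columns $\mathcal I_i$. The remaining parts form $(J_i-Q)A_i$. Hence

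$$\|F\|_F^2+\|(J_i-Q)A_i\|_F^2\le\nu_{i_1}+\nu_{i_2}. \tag{4.1}$$

*Step 1: the basis.* The sample in line 3 equals $M\Omega T$. Since $M\Omega$ is independent of $Q\Omega$, this is a Gaussian sketch of $M$ with $K$ columns. The squared distance from $M$ to rank $k$ is at most $t_i^2+\|F\|_F^2$. For $j\succeq i$, we have $MW_j=QAW_j$. Lemma 2.3 and (4.1) give

$$\mathbb E\|(Q-P_i)AW_j\|_F^2\le\rho\,(t_i^2+\nu_{i_1}+\nu_{i_2}). \tag{4.2}$$

*Step 2: the diagonal estimate.* We have $X=QAQ+M\Phi(Q\Phi)^+$, so

$$P_iA(J_i-P_i)-D_i=P_iF-\big[(Q-P_i)M\Phi(Q\Phi)^+P_i\big]^\top.$$

The two terms have orthogonal row spaces. Since $\operatorname{rank}Q\le2K$ and $\operatorname{rank}P_i\le K$, (2.1) gives $\mathbb E_\Phi\|(Q\Phi)^+P_i\|_F^2\le1$. The matrices $M\Phi$ and $Q\Phi$ are independent, and therefore

$$\mathbb E_\Phi d_i^2\le\|P_iF\|_F^2+\|(Q-P_i)M\|_F^2=\|F\|_F^2+\|(Q-P_i)A_i\|_F^2.$$

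Adding $e_i^2=\|(J_i-Q)A_i\|_F^2+\|(Q-P_i)A_i\|_F^2$ and using (4.1), we obtain

$$\mathbb E_\Phi\nu_i\le\nu_{i_1}+\nu_{i_2}+2\|(Q-P_i)A_i\|_F^2.$$

*Step 3: recursion.* We have $\|(Q-P_i)A_i\|_F^2\le t_i^2+\|(Q-P_i)AW_i\|_F^2$. Apply (4.2) with $j=i$ and take full expectations:

$$\mathbb E\nu_i\le(1+2\rho)\,(\mathbb E\nu_{i_1}+\mathbb E\nu_{i_2}+2t_i^2).$$

Induction gives $\mathbb E\nu_i\le2(1+2\rho)^{h(i)}\Sigma_i\le6\Sigma_i$. The right side of (4.2) thus has expectation at most $6\rho\Sigma_i$.

Finally, $e_j^2\le t_j^2+\xi_j$ with $\xi_j=\|(J_j-P_j)AW_j\|_F^2$. The projector $J_j-P_j$ is the orthogonal sum of the $Q_i-P_i$ over the nodes $i\preceq j$ of size greater than $K$. At each height, the $\Sigma_i$ sum to at most $\Sigma_j$. Summing (4.2) proves the claim. ∎

**Theorem 4.3.** For every $\tau\ge1$, $k\ge1$, and $\varepsilon>0$, there is a Gaussian construction with nested bases that is reliable on $\mathcal A_k$ and has cost at most $C\,k(N/k)^\beta L^3$.

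*Proof.* Let $K$ be the least node size that is at least $C_1kL^2(N/k)^\beta$, where $C_1$ is a large constant. If there is none, return $P_i=J_i$ everywhere, at cost $N/2$. Otherwise run Algorithm 4.1, and note that $\rho\le2k/K\le1/(2L)$.

For $A\in\mathcal A_k$ we have $t_i\le2\varepsilon_i$. Since $2/\tau^2\le2^{1-\theta}$, each height contributes at most $4(N/K)^{1-\theta}\varepsilon_j^2$ to $\Sigma_j$. Hence

$$\mathbb E\xi_j\le48L^2\Big(\frac kK\Big)^{2-\theta}\Big(\frac Nk\Big)^{1-\theta}\varepsilon_j^2\le\frac{48}{C_1}\varepsilon_j^2.$$

For large $C_1$, Markov's inequality gives $\xi_j\le(1-\gamma^{-2})\varepsilon_j^2\|A_j\|_F^2$ with probability at least $3/4$. Together with $t_j\le\gamma^{-1}\varepsilon_j\|A_j\|_F$, this yields (1.1). ∎

**Remark 4.4 (Estimating the errors is cheap).** Suppose that bases of rank at most $K$ are given. Draw fresh Gaussian $\Omega$ and $\Phi$ with $K+q$ columns each. The diagonal block cancels in

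$$\Phi^\top J_i(A\Omega)-(A\Phi)^\top J_i\Omega=\Phi^\top(A_i-A_i^\top)\Omega.$$

Restrict this matrix on the left to $q$ orthonormal null vectors of $P_i\Phi$, and on the right to $q$ of $P_i\Omega$. The result is a two-sided Gaussian sketch of $E-E^\top$, where $E=(I-P_i)A_i$. By (2.1), its squared norm has mean $2q^2e_i^2$. Thus $2(K+q)$ Gaussian matvecs give an unbiased estimate of the true squared error at every node of every level. The difficulty in Theorem 4.1 lies in finding the missing directions.

## 5 General Test Vectors

### 5.1 Lower Bound

A test vector with zeros can avoid the masking entries of Theorem 4.1. However, a box has total leverage at most $p$, and the levels must share it. Part (a) below is an approximate analogue of the HODLR parameter count of [4]. In part (b), only one level holds a signal, but the test vectors must be chosen without knowing which.

**Theorem 5.1.** Let $1\le\tau<\sqrt2$ and $k\ge2$, and assume (3.1). The cost is at least $c\,kL$ for

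(a) every construction that is reliable on $\mathcal A_k$, and

(b) every oblivious construction that is reliable on $\mathcal N_k$.

*Proof.* Take boxes of height $\lceil2\log_2L\rceil$, so that $mL^2\le n<2mL^2$. We may assume that $p\le n/8$. Let $\mu=(\tau^2/2)^{1/4}<1$, and choose a constant integer $\Delta\ge1$ with

$$\frac{114\,\mu^\Delta}{1-\mu}\le\frac1{2\gamma}.$$

Let $\mathcal G$ be the set of multiples of $\Delta$ in $[L/2,L-1]$. Then $|\mathcal G|\ge cL$.

Write $b(g)$ for the ancestor of $b$ at height $g$. Given weights $0<\eta_g\le1$, let $H_b$ be the stack of the blocks $\eta_ga_gV_{b(g)'}^\top$ for $g\in\mathcal G$. These blocks have disjoint supports. We have $B=\sum_gB^{(g)}$, where

$$B^{(g)}=\eta_ga_g\sum_{h(j)=g}J_jZ^{(g)}V_{j'}^\top$$

and $Z^{(g)}\in\mathbb R^{N\times r}$ is Gaussian on the receivers. With probability at least $1-L2^Le^{-n/16}\ge9/10$, we have $\|J_bZ^{(g)}\|_F^2\le nr$ for all $b$ and $g$. We check (3.3) on this event.

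Let $i$ have height $h$. If $g<h$, then $B^{(g)}$ and its transpose contribute nothing to $A_i$. If $g\ge h$, their block rows at $i$ have ranges in those of $J_iZ^{(g)}$ and $V_i$, respectively. Each has squared norm at most

$$\eta_g^2a_g^2r\max\{|\mathcal I_i|,n\}=12800\,\eta_g^2\varepsilon_i^2\,\mu^{4(g-h)}\max\{1,n/|\mathcal I_i|\}.$$

The last factor exceeds $1$ only below the boxes. There it is at most $2L^2$, while $g-h\ge L/4$. For large $L$, both norms are therefore at most

$$114\,\eta_g\,\varepsilon_i\,\mu^{g-h}. \tag{5.1}$$

Summing over $g$ and using (3.1) gives the first condition of (3.3).

(a) Take all $\eta_g=1$. At node $i$, use the span of $V_i$ and $J_iZ^{(g)}$, where $g$ is the least element of $\mathcal G$ with $g\ge h(i)$. If there is none, use $V_i$ alone. By (5.1), the error is at most $114\varepsilon_i\mu^\Delta/(1-\mu)$, so $A\in\mathcal A_k$.

Every node with height in $\mathcal G$ carries a signal. For each box, $\sum_g\lambda_{b,b(g)}\le p$. Averaging over the boxes and applying Lemma 3.2 gives $p\ge|\mathcal G|r/8$.

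(b) Let $\eta=(1-\mu)/(228\gamma)$, and fix $g\in\mathcal G$. Give height $g$ the weight $1$ and all other heights the weight $\eta$. The spans of $V_i$ and $J_iZ^{(g)}$ are nested. By (5.1), their errors are at most $\varepsilon_i/(2\gamma)$, so $A\in\mathcal N_k$. The nodes of height $g$ carry a signal.

Let $\lambda^0_{b,g}$ be the leverage of block $g$ in $H_b\Omega$ when all weights equal $\eta$. By (2.3), multiplying that block by $1/\eta$ multiplies its leverage by at most $\eta^{-2}$. Lemma 3.2 therefore shows that the average of $\mathbb E\lambda^0_{b,g}$ over the boxes is at least $\eta^2r/8$.

Because the construction is oblivious, $\Omega$ has the same law for every choice of $g$. We may thus sum over $g$ and use $\sum_g\lambda^0_{b,g}\le p$. This gives $p\ge\eta^2|\mathcal G|r/8$. ∎

### 5.2 A Matching Construction

We use a variant of the randomly perforated sketches of [4]. We need the following result [15, Theorem 5.39]. If $q\ge Ck$ independent isotropic vectors in $\mathbb R^k$ have sub-Gaussian norms bounded by an absolute constant, then the sum of their outer products is at least $(q/2)I$ with probability at least $7/8$.

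**Theorem 5.2.** For every $\tau\ge1$, $k\ge1$, and $\varepsilon>0$, there is an oblivious construction with nested bases that is reliable on $\mathcal A_k$ and has cost at most $CkL$.

*Proof.* At each height, repeat the following $q$ times. Draw a standard Gaussian vector, and toss a fair coin for every node of that height. Multiply $A$ by the restriction of the vector to the heads nodes, and by its restriction to the tails nodes. This takes $2qL$ matvecs in total.

For a node $i$, one vector of each pair vanishes on $\mathcal I_i$. Collect these vectors in $\Psi$, and let $P_i$ project onto the range of $J_iA\Psi=A_i\Psi$. Outside $\mathcal I_i$, the columns $\psi$ of $\Psi$ are independent and have covariance $I/2$. Given the coins, $u^\top\psi$ is Gaussian with variance at most $\|u\|^2$.

Hence, for $q\ge Ck$, the matrix $\Gamma=W_i^\top\Psi\Psi^\top W_i$ is at least $(q/4)I$ with probability at least $7/8$. With $E=A_i(I-W_iW_i^\top)$, we then have

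$$A_i\Psi\Psi^\top W_i\Gamma^{-1}=A_iW_i+E\Psi\Psi^\top W_i\Gamma^{-1}.$$

It follows that $e_i^2\le t_i^2+16q^{-2}\|E\Psi\Psi^\top W_i\|_F^2$.

The $q$ independent summands $E\psi\psi^\top W_i$ have mean zero because $EW_i=0$. The Cauchy–Schwarz inequality and $\mathbb E(u^\top\psi)^4\le3\|u\|^4$ bound the expected squared norm of each by $3kt_i^2$. By Markov's inequality and a union bound,

$$e_i^2\le(1+384k/q)\,t_i^2$$

with probability at least $3/4$. For a suitable $q=\mathcal O(k)$, this gives $e_i\le\gamma t_i$ and hence (1.1).

To make the bases nested, enlarge each by the restrictions of its ancestors' bases. No error increases, and the ranks remain at most $qL$. ∎

Repeating either construction $\mathcal O(L)$ times and summing the resulting subspaces meets (1.1) at all nodes simultaneously with probability at least $3/4$.

### 5.3 All Leaves at Once

At and above the threshold, the matvec count must still grow with $N$ if no leaf may fail. The next theorem asks for accuracy only at the leaves, where (1.1) is exactly the goal stated in [1, Section 4.3].

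**Theorem 5.3.** Let $\tau\ge\sqrt2$, let the leaf size $m\ge16$ be even, and assume (3.1). Suppose that an algorithm returns bases of rank at most $m/8$ at the leaves. Suppose also that, for each $A\in\mathcal N_2$, all of them satisfy (1.1) simultaneously with probability at least $3/4$. Then its worst-case number of matvecs is at least $cL/\log L$.

*Proof.* Suppose that $p$ matvecs suffice and that $d=p+1\le cL/\log L$. Take boxes with $mL^2\le n<2mL^2$. Let column $l$ of $W\in\mathbb R^{N\times d}$ be the normalized indicator vector of the $l$th sources of the boxes in the right half of the tree. In the left half, declare one box *active* in each of the $2^{\lfloor L/2\rfloor}$ nodes of height $h_*=L-1-\lfloor L/2\rfloor$. Set

$$a^2=\frac{6400\varepsilon^2}{m},\qquad \sigma^2=\frac{\varepsilon^2}{4\gamma^2nd},\qquad \delta=\frac\sigma a\in[cL^{-3/2},\,1/5].$$

The unit sphere of $\mathbb R^d$ has a $\delta$-net of at most $(3/\delta)^d\le2^{\lfloor L/2\rfloor}$ points [15, Lemma 5.2]. Assign net points $u_b$ to the active boxes so that every point is used. Let

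$$H_b=\begin{bmatrix}a\,u_b^\top\\ \sigma I\end{bmatrix}W^\top$$

for active boxes, and $H_b=0$ otherwise.

*Step 1: membership in $\mathcal N_2$.* Write $Z_b=[z_b\ \ G_b]$ accordingly, and let $z$ be the sum of the $z_b$ over the active boxes. With probability at least $9/10$, every active box has $\|z_b\|^2\le n$ and $\|G_b\|_F^2\le nd$. Then $\|Z_bH_b\|_F^2\le C\varepsilon^2L^2$.

Use the nested bases spanned by $v_i$ and $J_iz$. There are three cases.

- A left node of height at most $h_*$ meets at most one active box. Hence $\|B_i\|_F\le C\varepsilon L$ and $e_i\le\sigma\sqrt{nd}=\varepsilon/(2\gamma)$.
- A left node of height $h>h_*$ has $\|B_i\|_F^2\le C\varepsilon^2L^22^{h-h_*}$.
- A right node of height $h$ has $\|J_iW\|_2^2\le4L^22^{h-L}$. Hence $\|(B^\top)_i\|_F^2\le C\varepsilon^2L^42^{h-L/2}$.

Since $\varepsilon_i^2\ge\varepsilon^22^{h(i)}$, conditions (3.3) hold under (3.1).

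*Step 2: an unresolved leaf.* Whatever the test vectors are, some unit vector $u\in\mathbb R^d$ is orthogonal to the range of $W^\top\Omega$. Choose an active box with $\|u_b-u\|\le\delta$. For $y$ in that range, $|a\,u_b^\top y|\le\sigma\|y\|$. By (2.3), the first row of $H_b\Omega$ has leverage at most $1/2$. For $V=Wu_b$, we therefore get

$$\sqrt{w_b}=\|(I-\Pi_b)H_bV\|\ge a/\sqrt2-\sigma\ge a/2.$$

Some leaf $i\preceq b$ has $\operatorname{tr}(J_i\Lambda_b)\le pm/n\le m/8$. For this leaf,

$$\operatorname{tr}[(J_i-P_i)(R_b-\Lambda_b)]\ge\frac m2-\frac m8-\frac m8=\frac m4.$$

Thus $s\ge a^2m/16=400\varepsilon^2$. By Lemma 3.1, the probability that $e_i\le2\varepsilon$ at all leaves is at most $1/6$. The hypothesis makes it at least $\frac34\cdot\frac9{10}$, a contradiction. ∎

## 6 Conclusions

For symmetric matrices with block rows of comparable norm on a binary tree, $\sqrt2$ is the smallest relaxation factor at which Gaussian sampling can guarantee the local tolerances at subpolynomial cost. Below it, the cost is $k(N/k)^\beta$ up to logarithmic factors, and no change to the stopping test, the pruning, or the elimination can help. Changing the test vectors does help. It reduces the cost to $\Theta(k\log(N/k))$, which is optimal in terms of the numerical rank.

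Three questions remain open here. The Gaussian bounds differ by a factor $L^3$. For test vectors that depend on $A$, our bound of order $kL$ covers $\mathcal A_k$ but not the nested class $\mathcal N_k$. Finally, we have not matched Theorem 5.3 with an upper bound.
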